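# Exact leave-one-out least squares Monte Carlo and the cascade of reversed exercise decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out algorithm of Woo, Liu and Choi removes a simulated path from one regression of the least squares Monte Carlo (LSM) method at a time. We ask what happens when the path is removed from the whole backward induction. The removal reverses exercise decisions on other paths, and these reversals cause more at earlier dates. With a regular exercise boundary and a fixed number $M$ of regressors, this cascade stays finite as the number $N$ of paths grows, and we find its limit law. The exact leave-one-out price, which is low-biased at every sample size, can therefore be computed with one LSM pass and $N^{o(1)}$ further operations. The cascade is nevertheless large. In two Gaussian models, one path reverses on the order of $M^{1-2^{-k}}$ decisions at the $k$-th date before maturity. In the second model, with $M$ proportional to $N$, this is a positive fraction of all decisions after $\log_2\log N$ dates. The cascade also makes the jackknife standard error of the LSM price inconsistent.

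*Keywords:* Bermudan option, Least squares Monte Carlo, Look-ahead bias, Leave-one-out cross-validation, Poisson process, Jackknife

## 1. Introduction

Bermudan options that depend on many risk factors are usually priced by simulation. The standard tool is the LSM algorithm of Longstaff and Schwartz (2001). Working backward from maturity, it regresses realized cash flows on functions of the current state and exercises wherever the payoff exceeds the fitted value. The decisions at one date determine the responses in every earlier regression. The paths are simulated independently, but the algorithm makes them interact.

### 1.1 Leaving a path out of the LSM method

Each path helps to fit the rule that is applied to it, so the LSM price contains look-ahead bias. A second simulation removes this bias but doubles the cost of generating paths. Splitting the paths into folds also removes it, at the cost of several regression passes on smaller samples. Approximate analytic corrections have been proposed by Fries (2008), Kan et al. (2009) and Boire (2022).

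Woo, Liu and Choi (2024), extending the self-exclusion idea of Broadie and Glasserman (1997), introduce the leave-one-out LSM (LOOLSM) algorithm. At each date it uses the classical leverage formula to remove a path from the regression that decides its exercise. That formula holds the other responses fixed. With three or more exercise dates, those responses come from later regressions in which the path did take part. Removing the path altogether would change some of them, which would change some earlier decisions, and so on. We call this chain of changes the *cascade*.

How large is the cascade? Can it be followed for every path without running the LSM algorithm $N$ times?

### 1.2 Contribution of this study

We give an algorithm that returns exactly the price obtained from $N$ complete reruns. For a fixed basis and a regular exercise boundary, it lowers the cost from order $N^2$ to one LSM pass plus $N^{o(1)}$ operations (Theorem 1). We identify the limit of the cascade as a recursion driven by independent Poisson processes (Theorem 2). We then find its size when the basis is large (Theorems 3 and 4).

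The closest algorithmic work concerns problems without this feedback. Mann et al. (2016) compute leave-one-trajectory-out estimates for temporal difference learning, where the policy is fixed and the equations are linear. Suzuki et al. (2014) speed up cross-validation of convex classifiers by enclosing each refitted solution in a ball and skipping refits whose outcome is certain. We borrow that screening idea. Here the radius depends on the decisions that may be reversed at later dates, so these must be counted.

The closest analysis is that of Clément et al. (2002), who prove a central limit theorem for the LSM estimator. We use their pathwise bound on changes in cash flow. Their results concern the scale $N^{-1/2}$, at which reversals average out. One path acts at the scale $N^{-1}$, at which they do not. Square-root amplification of small perturbations is known in random networks of threshold units; see Jonasson et al. (2023). To our knowledge, it has not been identified in regression Monte Carlo.

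Section 2 describes the algorithm and Section 3 states the general results. Section 4 treats two examples, Section 5 applies the results to the jackknife, and Section 6 concludes. The proofs are in the appendices.

## 2. Method

We use the following notation.

- The exercise dates are $0<t_1<\dots<t_I$, with $I\ge2$. At date $i$, the discounted payoff $z_i$ and the regressor vector $x_i\in\mathbb R^M$ are functions of the current state. The span of the regressors contains the constants. We put $x_0=1$.
- A path is a point $w=(x_1,\dots,x_{I-1},z_1,\dots,z_I)$ of a Euclidean space $\mathcal W$. Its *size* is $\Lambda(w)=1+\sum_{j\ge1}|x_j|+\sum_j|z_j|$.
- The paths $W,W_1,\dots,W_N$ are independent and identically distributed. The true option value is $V=\sup_\tau\mathbb E[z_\tau]$.
- For coefficients $b=(b_i)$, the *margin* at date $i$ is $g_i(w,b)=x_i^\top b_i-z_i$. The *decision* is to continue if $g_i\ge0$ and to exercise otherwise. As in backward induction, every path has a decision at each date $1\le i<I$.
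- The cash flows are $y_I=z_I$ and, for $i<I$, $y_i(w,b)=y_{i+1}(w,b)$ on continuation and $y_i(w,b)=z_i$ on exercise.

### 2.1 The LSM and LOOLSM algorithms

For $i=I-1,\dots,0$, the LSM algorithm solves
$$
A_i\hat\beta_i=\sum_{m}x_i(W_m)\,y_{i+1}(W_m,\hat\beta),\qquad A_i=\sum_m x_i(W_m)x_i(W_m)^\top, \tag{1}
$$
using a generalized inverse if necessary. The LSM price is $\hat\beta_0$. The margin, residual and leverage of path $m$ are
$$
g_{im}=g_i(W_m,\hat\beta),\quad e_{im}=y_{i+1}(W_m,\hat\beta)-x_i(W_m)^\top\hat\beta_i,\quad h_{im}=x_i(W_m)^\top A_i^{-1}x_i(W_m).
$$

The LOOLSM algorithm runs the same induction, but subtracts $h/(1-h)$ times the residual from each fitted value before deciding. A small example shows how this differs from removing the path.

Take the constant regressor and three paths with payoffs $(1,5,9)$, $(0,2,0)$ and $(0,2,0)$. At date 2, paths 2 and 3 see a continuation value of $4.5$, continue, and receive $0$. At date 1, path 1 therefore sees $0$ and exercises. If its final payoff were $0$ instead of $9$, the other two paths would exercise at date 2, and path 1 would see $2$ and continue. Its first decision thus depends on its own future.

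### 2.2 The exact leave-one-out algorithm

Let $\hat\beta^{-n}$ be the result of running all of (1) without path $n$. The *exact leave-one-out price* is
$$
\hat V_{\rm X}=\frac1N\sum_{n=1}^N y_1(W_n,\hat\beta^{-n}). \tag{2}
$$
The path $W_n$ is independent of $\hat\beta^{-n}$, and fixed coefficients define a stopping time. Hence $\mathbb E\hat V_{\rm X}\le V$ for every $N$ and $I$. The mean of $\hat V_{\rm X}$ is that of the two-pass estimator trained on $N-1$ paths.

Suppose some paths are removed, and let primes refer to the remaining sample. Subtracting the normal equations gives
$$
A_i'(\hat\beta_i-\hat\beta_i')=\sum_{n\text{ removed}}x_i(W_n)e_{in}+\sum_{m\text{ kept}}x_i(W_m)\big[y_{i+1}(W_m,\hat\beta)-y_{i+1}(W_m,\hat\beta')\big]. \tag{3}
$$
For one removed path, the first sum gives the leverage formula. The second sum is the cascade.

Put $\|v\|_i=(v^\top A_iv)^{1/2}$. By the Cauchy–Schwarz inequality, $|x_i(W_m)^\top v|\le\sqrt{h_{im}}\,\|v\|_i$. Removing path $n$ can therefore reverse the date-$i$ decision on path $m$ only if
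$$
|g_{im}|/\sqrt{h_{im}}\le\|\hat\beta_i-\hat\beta_i^{-n}\|_i. \tag{4}
$$
The algorithm has three steps.

1. **Fit.** Run the LSM algorithm and store $A_i^{-1}$, the cash flows, margins, residuals and leverages. Let $R_m=\max_jz_j(W_m)-\min_jz_j(W_m)$.

2. **Screen.** During the same pass, starting from $\mathcal K_I=\emptyset$, compute
$$
\rho_i=\frac{\max_n\sqrt{h_{in}}\,|e_{in}|+\sum_{m\in\mathcal K_{i+1}}\sqrt{h_{im}}\,R_m}{1-\max_nh_{in}},\qquad
\mathcal K_i=\mathcal K_{i+1}\cup\{m:|g_{im}|\le\sqrt{h_{im}}\,\rho_i\}.
$$

3. **Rerun.** Sort each $\mathcal K_i$ by the left side of (4). For each $n\in\mathcal K_1$, go backward through the dates, keeping a list of the paths whose cash flow has changed. At date $i$, solve (3) by the Sherman–Morrison formula, inspect the paths that satisfy (4), and update the list. In (2), use the LSM cash flow for every $n\notin\mathcal K_1$.

The rerun procedure also applies to $n\notin\mathcal K_1$ if $\hat\beta^{-n}$ is wanted. If some $A_i$ is singular or some leverage equals one, we let $\mathcal K_1$ contain all paths and refit directly. Steps 1 and 2 together cost $O(NIM^2)$, the order of one LSM pass.

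## 3. Cost and limit law of the cascade

### 3.1 Measuring the cascade

For a fixed path index $n$, let $\Delta_i^N=N(\hat\beta_i-\hat\beta_i^{-n})$. Let $F_i^N$ be the number of other paths whose date-$i$ decision is reversed when path $n$ is removed. In this section the model, $M$ and $I$ are fixed, and $N\to\infty$.

**Assumption 1.** All moments of $\Lambda(W)$ are finite, and the matrices $\mathbb E[x_ix_i^\top]$ are nonsingular.

By a linear change of basis, we take these matrices to be the identity. The limiting coefficients are defined backward by $\beta_i=\mathbb E[x_iy_{i+1}(W,\beta)]$. When the argument $b$ is omitted, it equals $\beta$.

**Assumption 2.** There is $\epsilon_0>0$ such that, for every $p$ and $1\le i<I$,
$$
\mathbb E\big[\Lambda(W)^p\,\mathbf 1\{|g_i(W,b)|\le t\}\big]\le C_p\,t\qquad\text{for } t>0,\ |b_i-\beta_i|\le\epsilon_0 .
$$

A *test function* is a bounded continuous function $f(u,w)$ on $\mathbb R\times\mathcal W$ that vanishes when $|u|$ exceeds some constant.

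**Assumption 3.** For $1\le i<I$ there is a finite measure $\nu_i$ on $\mathcal W$, with $\nu_i\{g_j=0\}=0$ for $j\ne i$, such that
$$
N\,\mathbb E f\big(Ng_i(W,b^N),W\big)\to\iint f(u,w)\,du\,\nu_i(dw)
$$
for every test function $f$ and every sequence $b^N\to\beta$.

The measure $\nu_i$ describes the paths on the exercise boundary at date $i$. For example, take a Black–Scholes put with polynomial regressors. Suppose each limiting polynomial has full degree, and each limiting margin has only simple zeros, none at the strike or at zero. A change of variables near the zeros verifies Assumptions 2 and 3. In this case $\nu_i$ is the sum, over the zeros $s$, of the law of $W$ given stock price $s$ at $t_i$, weighted by the price density at $s$ divided by $|g_i'(s)|$.

The basis need not contain the true continuation value.

### 3.2 Main results

One path moves the coefficients by order $1/N$, and only finitely many margins should be that close to zero. To describe the limit, define
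$$
e_i=y_{i+1}-x_i^\top\beta_i,\qquad \zeta_j=y_{j+1}-z_j,\qquad \xi_{ij}=x_i\,\zeta_j\prod_{i<l<j}\mathbf 1\{g_l\ge0\}.
$$
A switch from exercise to continuation at date $j$ adds $\xi_{ij}$ to the right side of (1). Let
$$
\chi(u,v)=\mathbf 1\{u+v\ge0\}-\mathbf 1\{u\ge0\}.
$$
Given point measures $\Pi_j$ on $\mathbb R\times\mathcal W$, the *cascade with source* $(a_i)$ is defined backward by
$$
\Delta_i=a_i+\sum_{i<j<I}\int\xi_{ij}\,\chi(u,x_j^\top\Delta_j)\,d\Pi_j,\qquad
F_i=\int|\chi(u,x_i^\top\Delta_i)|\,d\Pi_i. \tag{5}
$$
Unless stated otherwise, the $\Pi_j$ are independent Poisson processes with intensities $du\,\nu_j(dw)$, and $a_i=(x_ie_i)(W)$ with $W$ independent of them. We also put $J_{ij}=\int\xi_{ij}x_j^\top d\nu_j$.

**Theorem 1.** *Part (i) holds for every sample. Parts (ii) and (iii) hold under Assumptions 1 and 2.*

*(i) The algorithm returns $\hat V_{\rm X}$, and the rerun for path $n$ returns $\hat\beta^{-n}$.*

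*(ii) For all $p,\varepsilon>0$, both $\mathbb E|\mathcal K_1|^p$ and the expected cost of Step 3 are $O(N^\varepsilon)$. They are $O(1)$ if $\Lambda(W)$ is bounded.*

*(iii) After sorting, the cost of the rerun for a given path has all moments bounded in $N$. All $N$ vectors $\hat\beta^{-n}$ can thus be computed in expected time $O(N)$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) The variables $(\Delta_i^N)_{0\le i<I}$ and $(F_i^N)_{1\le i<I}$ converge jointly in distribution to those in (5). All moments of $\Delta_0^N$ and $F_i^N$ converge.*

*(ii) We have $\mathbb EF_i=\mathbb E\int|x_i^\top\Delta_i|\,d\nu_i$. The expected number of paths inspected at date $i$ in one rerun converges to $2\,\mathbb E|\Delta_i|\int|x_i|\,d\nu_i$.*

*(iii) Let $0<\alpha\le\kappa$ and $\theta\ge0$ satisfy, for all dates and all vectors $v$,*
$$
\mathbb E|a_i|^2\le\alpha^2,\qquad\int|\xi_{ij}|^2|x_j^\top v|\,d\nu_j\le\kappa|v|,\qquad\|J_{ij}\|\le\theta .
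$$
*Then, for $1\le k<I$,*
$$
\sum_{l=1}^k\big(\mathbb E|\Delta_{I-l}|^2\big)^{1/2}\le(1+\theta)^k(k+1)^2\,\kappa\,(\alpha/\kappa)^{2^{1-k}}. \tag{6}
$$
*If the basis spans the true continuation values, one may take $\theta=0$.*

The proofs are in Appendix A. The constants in Theorem 1(ii) can grow rapidly with $I$, because Step 2 allows all reversals to push in the same direction. With many dates and moderate $N$, the set $\mathcal K_1$ may contain every path. The cost of each rerun, however, depends only on its own cascade.

Theorem 2 bounds that cost in the limit. For instance, suppose the payoffs and the masses of the $\nu_i$ are bounded and $|x_i|^2=O(M)$. Then one can take $\kappa=O(M^{3/2})$. If also $\theta=0$, the limiting expected cost of a rerun is polynomial in $M$ and $I$.

## 4. Size of the cascade in two examples

Suppose $F$ decisions have been reversed. Their effects have random signs, so they should move a typical fitted value by about $\sqrt{MF}/N$. This should reverse about $\sqrt{MF}$ decisions at the preceding date. Starting from one path, we expect the sequence $M^{1/2},M^{3/4},M^{7/8},\dots$. The two theorems below, proved in Appendix B, confirm this.

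**Case 1: Additional Gaussian factors.** Take any *base model* satisfying Assumptions 1–3. Append the $d$ regressors $G_i=B(t_i)/\sqrt{t_i}$, where $B$ is an independent $d$-dimensional Brownian motion. This situation arises for a geometric basket of $d+1$ Black–Scholes assets, when the basis includes the $d$ combinations of log-prices that are independent of the basket.

In the base model, let $\mu_j=\nu_j(\mathcal W)$ and $\sigma_j^2=\int\zeta_j^2\,d\nu_j$, and define
$$
\gamma_1=|e_{I-1}(W)|,\qquad\gamma_{k+1}=\big(\sqrt{2/\pi}\;\sigma_{I-k}^2\,\gamma_k\big)^{1/2}.
$$

**Theorem 3.** *The enlarged model satisfies Assumptions 1–3. For $1\le k<I$, as $d\to\infty$, its limiting cascade satisfies*
$$
\frac{|\Delta_{I-k}|}{d^{\,1-2^{-k}}}\to\gamma_k,\qquad\frac{F_{I-k}}{d^{\,1-2^{-k}}}\to\sqrt{2/\pi}\;\mu_{I-k}\,\gamma_k\qquad\text{in }L^1.
$$

Here $\alpha^2$ and $\kappa$ can be taken of order $d$, with $\theta$ bounded, so the exponent in (6) is sharp. The source $a_i$, which is the part retained by the leverage formula, has norm of order $\sqrt d$. For $k\ge2$ and $\gamma_k>0$, it is a vanishing fraction of the true change in the coefficient vector.

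**Case 2: Discounted independent offers.** Theorem 3 lets $N$ grow first. In the next model, $M$ and $N$ may grow together. Let $z_i=3^{-i}U_i$ and $x_i=(1,G_i)$, where $U_i$ is uniform on $[0,1]$, $G_i$ is standard normal in $\mathbb R^d$, and all these variables are independent. Thus $M=d+1$. The continuation values are constants, so the basis is exact.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold whenever $C\le d\le cN$.*

*(i) $\mathbb EF^N_{I-k}\le C\,d^{\,1-2^{-k}}$ for $1\le k<I$.*

*(ii) With probability at least $1/2$, $F^N_{I-k}\ge c\,d^{\,1-2^{-k}}$ for all $1\le k\le\min(I-1,d^{1/4})$.*

Let $d/N$ be a small constant, and take $k$ in the range of (ii). The expected fraction of decisions reversed at date $I-k$ is then of order $\exp(-2^{-k}\log N)$. It tends to zero if $k-\log_2\log N\to-\infty$, and it is bounded away from zero if $k\ge\log_2\log N$. In particular, the cascade does not stay bounded when $M$ is proportional to $N$.

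## 5. Extension to jackknife standard errors

The sample variance of the LSM cash flows misses the randomness of the fitted rule. Alfonsi et al. (2026, Appendix A) point out the difficulty of estimating the full variance from a single run. Theorem 1(iii) makes the jackknife estimator
$$
\hat s_N^2=(N-1)\sum_n\Big(\hat\beta_0^{-n}-\frac1N\sum_m\hat\beta_0^{-m}\Big)^2
$$
available in linear time. However, it counts the noise of the cascade as sampling variance. It fails for a reason similar to its failure for the sample median (Efron, 1982).

Define backward $\psi_i=x_ie_i+\sum_{j>i}J_{ij}\psi_j$, and put $s^2=\mathbb E\psi_0(W)^2$.

**Theorem 5.** *Suppose Assumptions 1–3 hold.*

*(i) $\sqrt N(\hat\beta_0-\beta_0)$ converges in distribution to $\mathcal N(0,s^2)$.*

*(ii) The mean of $\hat s_N^2$ converges, and*
$$
\lim_N\mathbb E\hat s_N^2\ \ge\ s^2+\tfrac12\,\mathbb E\int\zeta_1^2\,|x_1^\top\psi_1(W)|\,d\nu_1 .
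$$
*If $\int\zeta_1^2d\nu_1>0$ and $\psi_1(W)$ has nonsingular covariance, then $\hat s_N^2$ is inconsistent.*

*(iii) In Case 1, $s^2$ does not depend on $d$. If $\gamma_{I-1}$ is not almost surely zero, then $\lim_N\mathbb E\hat s_N^2\ge c\,d^{\,1-2^{1-I}}$ for some $c>0$ and all large $d$.*

Part (i) is the central limit theorem of Clément et al. (2002), which we rederive to identify the variance under our assumptions. The proof of the theorem is in Appendix C.

## 6. Conclusion

Removing a path from the whole LSM algorithm sets off a cascade of reversed decisions. For a fixed basis and a regular boundary, the cascade is finite. Exact leave-one-out pricing then costs asymptotically one pass and has no look-ahead bias for any number of dates. For large bases, the cascade follows an iterated square-root law in our two examples and can reach a positive fraction of the paths. These results concern independent paths and regression on all paths. We have not measured running times at practical sample sizes.

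## Appendix A. Proofs of Theorems 1 and 2

We first prove four lemmas. Constants $C$ do not depend on $N$ or $t$. Write $\Lambda_m=\Lambda(W_m)$. A cash flow changes only if a decision changes, so, as in Clément et al. (2002),
$$
|x_i|\,|y_{i+1}(w,b)-y_{i+1}(w,b')|\le\Lambda^2\sum_{j>i}\mathbf 1\{|g_j(w,b)|\le\Lambda|b_j-b_j'|\}. \tag{7}
$$
Call a sample of size $N$ *regular* if $\|A_i/N-\mathrm{Id}\|\le1/2$ and $|\hat\beta_i-\beta_i|\le\epsilon_0$ for all $i$.

**Lemma 1.** *Under Assumptions 1 and 2, for all $\varepsilon,r>0$ and all $i$,*
$$
\mathbb P\big[\|A_i/N-\mathrm{Id}\|+|\hat\beta_i-\beta_i|>\varepsilon\big]=O(N^{-r}).
$$

*Proof.* By Rosenthal's inequality, an average of i.i.d. variables with all moments deviates from its mean by a fixed amount with probability $O(N^{-r})$. This covers $A_i/N$ and the average of $x_iy_{i+1}(\cdot,\beta)$.

If $|\hat\beta_j-\beta_j|\le\eta$ for all $j>i$, then (7) bounds the effect of replacing $\beta$ by $\hat\beta$ by the average of $\Lambda^2\sum_{j>i}\mathbf 1\{|g_j|\le\eta\Lambda\}$. The mean of this fixed function tends to zero with $\eta$. Backward induction completes the proof. ∎

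Define $Q_I=1$ and
$$
K_i(t)=\sum_m\Lambda_m^2\,\mathbf 1\{N|g_{im}|\le t\Lambda_m\},\qquad Q_i=1+\sum_{i\le j<I}\ \sup_{t\ge1}\frac{K_j(t)}{t^2}.
$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Remove paths $1,\dots,q$, with $q$ fixed, and let $\bar\Lambda=\max_{n\le q}\Lambda_n$.*

*(i) There is an exponent $\lambda$, depending only on $I$, such that if both samples are regular,*
$$
N|\hat\beta_i-\hat\beta_i'|\le C\big(\bar\Lambda\min(Q_{i+1},Q'_{i+1})\big)^\lambda .
$$

*(ii) For every $p$, $t\ge1$ and $1\le i<I$,*
$$
N^q\,\mathbb E\Big[(\bar\Lambda Q'_{i+1})^p\prod_{n\le q}\mathbf 1\{N|g_{in}|\le t\bar\Lambda\}\Big]\le Ct^q .
$$

*(iii) All moments of $Q_i$ are bounded in $N$.*

*Proof.* Let $D_i=\max(1,N|\hat\beta_i-\hat\beta_i'|)$. By (3) and (7),
$$
D_i\le C\Big(\bar\Lambda^2+\sum_{j>i}K_j(D_j)\Big)\le C\Big(\bar\Lambda^2+Q_{i+1}\max_{j>i}D_j^2\Big). \tag{8}
$$
Exchanging $b$ and $b'$ in (7) gives the same bound with $Q'_{i+1}$. Iteration proves (i).

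We prove (ii) and (iii) together by backward induction. Assume (iii) at date $i+1$. By Lemma 1 and the Cauchy–Schwarz inequality, irregular samples contribute $o(1)$ to (ii). For regular samples, (i) shows that the event in (ii) implies
$$
N|g_i(W_n,\hat\beta')|\le Ct(\bar\Lambda Q'_{i+1})^{\lambda+1}\qquad(n\le q). \tag{9}
$$
On $\{2^s\le\bar\Lambda<2^{s+1}\}$ we have $1\le2^{-sr}\prod_{n\le q}\Lambda_n^r$. Insert this factor and condition on the remaining sample, which is independent of $W_1,\dots,W_q$. Applying Assumption 2 to each of these $q$ paths bounds the regular part of (ii) by
$$
Ct^q\sum_{s\ge0}2^{-sr}\,\mathbb E\big(2^{s+1}Q'_{i+1}\big)^{p+q(\lambda+1)} .
$$
For large $r$ the sum is bounded, which proves (ii).

Now expand $K_i(t)^p$ according to the number $q\le p$ of distinct paths in each term. By exchangeability and (ii), $\mathbb EK_i(t)^p\le Ct^p$. Finally,
$$
\sup_{t\ge1}t^{-2}K_i(t)\le\sum_{s\ge0}4^{-s}K_i(2^{s+1}),
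$$
and Minkowski's inequality gives (iii) at date $i$. ∎

Let $\Pi_i^N$ be the point measure with atoms $(Ng_{im},W_m)$. Convergence of point measures means convergence against test functions. Equivalently, in every strip $\{|u|\le T\}$ with no limiting point on its boundary, the points converge. Write $S_v\Pi_j$ for the image of $\Pi_j$ under the shear $(u,w)\mapsto(u+x_j^\top v,w)$.

**Lemma 3.** *Fix $i\ge0$. Consider deterministic samples of size $N-q$ for which $\hat\beta'\to\beta$, $A_j'/N\to\mathrm{Id}$ for all $j$, $Q'_{i+1}$ is bounded, and the point measures at dates $j>i$ converge to limits $\Pi_j$. Insert paths $w_n^N\to w_n$, $n\le q$. Let $\Delta$ be the cascade with source $a_j=\sum_n(x_je_j)(w_n)$. Suppose that for each $j>i$:*

- *$g_j(w_n)\ne0$ for all $n\le q$;*
- *every point $(u,w)$ of $\Pi_j$ has $u\ne0$, $u+x_j^\top\Delta_j\ne0$, and $g_l(w)\ne0$ for $l\ne j$.*

*Then $N(\hat\beta_j-\hat\beta_j')\to\Delta_j$ for $j\ge i$. For $j>i$, the number of reversals at date $j$ converges to $F_j$, and $\Pi_j^N\to S_{\Delta_j}\Pi_j$.*

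*Proof.* Let $l\ge i$, and assume the first conclusion at all dates $j>l$. Any old path reversed at such a date $j$ is counted in $K_j'(t)$ for a fixed $t$. Since $Q'_{i+1}$ is bounded, these paths have bounded size. They therefore lie in a fixed strip and converge to points of $\Pi_j$.

By the second condition, for large $N$ a path converging to a point $(u,w)$ of $\Pi_j$ is reversed at date $j$ exactly when $\chi(u,x_j^\top\Delta_j)\ne0$. At every other date after $l$, it takes in both runs the decision that $\beta$ assigns to $w$. Its contribution to the second sum in (3), written for date $l$, thus tends to $\xi_{lj}\chi(u,x_j^\top\Delta_j)$.

In the first sum, replace $\hat\beta_l$ by $\hat\beta_l'$ in the residuals. This turns $A_l'$ into $A_l$ on the left side. By the first condition the sum then tends to $a_l$, and $A_l/N\to\mathrm{Id}$. This proves the convergence at date $l$, and the argument also gives the convergence of the counts.

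The old paths lying in a fixed strip after the insertion are likewise counted in $K_j'(t)$ for a fixed $t$, and their coordinates converge to $u+x_j^\top\Delta_j$. The inserted paths leave every strip by the first condition. This proves the last claim. ∎

For Poisson $\Pi_j$ and a fixed source, $\Delta_j$ depends only on $(\Pi_l)_{l>j}$. The second condition of Lemma 3 therefore holds almost surely. Shears preserve $du\,\nu_j(dw)$, so successive conditioning also gives
$$
(S_{\Delta_j}\Pi_j)_{j>i}\overset{d}{=}(\Pi_j)_{j>i}. \tag{10}
$$

**Lemma 4.** *Under Assumptions 1–3, $(\Pi_i^N)_{1\le i<I}$ converges in distribution to the independent Poisson processes $(\Pi_i)_{1\le i<I}$.*

*Proof.* Assume the claim for the dates after $i$. Let $\Phi\ge0$ be a bounded continuous function of the point measures at those dates, and let $f_1,\dots,f_q$ be test functions. We show that
$$
\mathbb E\Big[\Phi(\Pi^N_{>i})\sum_{m_1,\dots,m_q\text{ distinct}}\ \prod_{n\le q} f_n(Ng_{im_n},W_{m_n})\Big]\to\mathbb E\Phi(\Pi_{>i})\prod_{n\le q}\iint f_n\,du\,d\nu_i. \tag{11}
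$$
Remove paths $1,\dots,q$, and put $u_n=Ng_i(W_n,\hat\beta')$. By exchangeability, the left side is $1+o(1)$ times
$$
N^q\,\mathbb E\Big[\Phi(\Pi^N_{>i})\prod_{n\le q} f_n\big(u_n+x_i(W_n)^\top N(\hat\beta_i-\hat\beta_i'),\,W_n\big)\Big].
$$
Let $\phi:\mathbb R\to[0,1]$ be continuous, compactly supported and equal to one on $[-1,1]$. By (9) and Lemma 2(ii) with $p=\lambda+1$, inserting the factor $\prod_n\phi(u_n/T)$ changes this expression by $O(1/T)+o(1)$.

By the induction hypothesis, Lemmas 1 and 2, and Skorokhod's representation, every subsequence has a further subsequence along which the remaining samples can be coupled to satisfy the convergence hypotheses of Lemma 3 almost surely. Condition on these samples. The pairs $(u_n,W_n)$ are then independent, and $N$ times their law converges to $du\,\nu_i$ by Assumption 3. The two conditions of Lemma 3 hold for $\nu_i^{\otimes q}$-almost all $(w_n)$, by Assumption 3 and Fubini's theorem.

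The extended continuous mapping theorem now gives convergence of the conditional expectations. They are bounded on regular samples by Assumption 2, and irregular samples contribute $o(1)$. Taking expectations and letting $T\to\infty$, we obtain the limit
$$
\mathbb E\int\Phi\big((S_{\Delta_j}\Pi_j)_{j>i}\big)\prod_{n\le q} f_n\big(u_n+x_i(w_n)^\top\Delta_i,\,w_n\big)\,du_n\,\nu_i(dw_n),
$$
where $\Delta$ has source $\sum_n(x_je_j)(w_n)$. This cascade does not depend on the $u_n$, so integrating over them removes the shifts. Then (10) gives (11).

Ordinary moments are sums of the factorial moments in (11). For a test function $f\ge0$, the variable $\int f\,d\Pi_i$ has exponential moments, so its moments determine its law. Hence
$$
\mathbb E\big[\Phi(\Pi^N_{>i})\,e^{-\int f\,d\Pi_i^N}\big]\to\mathbb E\Phi(\Pi_{>i})\;\mathbb Ee^{-\int f\,d\Pi_i}.
$$
The joint Laplace functionals therefore converge, which completes the induction. ∎

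**Proof of Theorem 1.**

(i) Fix $n$, and suppose that no decision after date $i$ is reversed outside $\mathcal K_{i+1}$, including on path $n$ itself. Multiply (3) by $\delta^\top$, where $\delta=\hat\beta_i-\hat\beta_i^{-n}$. Since $A_i'\succeq(1-h_{in})A_i$,
$$
(1-h_{in})\|\delta\|_i^2\le\|\delta\|_i\Big(\sqrt{h_{in}}\,|e_{in}|+\sum_{m\in\mathcal K_{i+1}}\sqrt{h_{im}}\,R_m\Big).
$$
Thus $\|\delta\|_i\le\rho_i$. By (4), every reversal at date $i$ lies in $\mathcal K_i$ and is inspected. By induction the rerun is exact, and $y_1(W_n,\hat\beta^{-n})=y_1(W_n,\hat\beta)$ for $n\notin\mathcal K_1$.

(ii) Let $\Lambda_*=\max_m\Lambda_m$. Except with probability $O(N^{-r})$ for every $r$, the sample and all its leave-one-out subsamples are regular and $\Lambda_*^2\le N/4$. The cost is always polynomial in $N$, so we may ignore the exception.

Now $h_{im}\le2\Lambda_m^2/N\le1/2$. Every path added to $\mathcal K_i$ is therefore counted in $K_i(T_i)$, where $T_i=1+\sqrt{2N}\rho_i$. The definition of $\rho_i$ gives
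$$
T_i\le C\Big(\Lambda_*^2+\sum_{j>i}K_j(T_j)\Big).
$$
As in (8), $|\mathcal K_1|$ is bounded by a constant times a fixed power of $\Lambda_*Q_1$. All moments of $\Lambda_*$ are $O(N^\varepsilon)$, those of $Q_1$ are bounded, and Step 3 costs $O(1+|\mathcal K_1|^2)$. This proves (ii), including the bounded case.

(iii) On the same event, $\|\delta\|_i\le\sqrt{2N}\,|\delta|$. At most $K_i(2|\Delta_i^N|)$ paths are therefore inspected at date $i$. This number has bounded moments by Lemma 2(i) and (iii). Only inspected paths enter the list, so the cost of the rerun has bounded moments too. ∎

**Proof of Theorem 2.**

(i) Apply Lemma 4 to the sample without path $n$, pass to a Skorokhod coupling as above, and use Lemma 3 with $i=0$ and $q=1$. Its first condition holds almost surely by Assumption 2. On regular samples, Lemma 2 bounds all moments of $\Delta_0^N$ and $F_i^N$. On irregular samples, use Lemma 1 with $|\Delta_0^N|\le2N\Lambda_*$ and $F_i^N\le N$.

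(ii) We have $\int\chi(u,v)\,du=v$ and $\int|\chi(u,v)|\,du=|v|$. Given $\Delta_i$, the count $F_i$ is therefore Poisson with mean $\int|x_i^\top\Delta_i|\,d\nu_i$.

In the coupling, the inspected paths have bounded size, and their number converges to the number of points of $S_{\Delta_i}\Pi_i$ with $|u|\le|x_i||\Delta_i|$. Given $\Delta_i$, this is Poisson with mean $2|\Delta_i|\int|x_i|\,d\nu_i$. The proof of Theorem 1(iii) gives uniform integrability.

(iii) Compensating the Poisson integrals in (5) gives
$$
\Delta_i=a_i+\sum_{j>i}J_{ij}\Delta_j+\sum_{j>i}\Sigma_{ij}. \tag{12}
$$
Given $W$ and $\Pi_{>j}$, the term $\Sigma_{ij}$ is centered and has second moment $\int|\xi_{ij}|^2|x_j^\top\Delta_j|\,d\nu_j$. Hence $a_i$ and the $\Sigma_{ij}$ are orthogonal in $L^2$. Put $\eta=\alpha/\kappa\le1$ and
$$
Y_k=\eta^2+\kappa^{-1}\sum_{l\le k}\big(\mathbb E|\Delta_{I-l}|^2\big)^{1/2}.
$$
By (12), $Y_k\le(1+\theta)Y_{k-1}+\sqrt{Y_{k-1}}$. Since $Y_0=\eta^2$ and $k^2+k\le(k+1)^2$, induction gives $Y_k\le(1+\theta)^k(k+1)^2\eta^{2^{1-k}}$. This is (6).

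If the basis spans the true continuation values, the conditional mean of $\zeta_j$ given the path up to $t_j$ is $g_j$. With $\phi$ as in Lemma 4, Assumption 2 then gives
$$
N\,\mathbb E\big[\phi(Ng_j)\,\xi_{ij}x_j^\top\big]=O(1/N).
$$
The function $\xi_{ij}x_j^\top$ is continuous $\nu_j$-almost everywhere. By Assumption 3, with uniform integrability from Assumption 2, the left side tends to $J_{ij}\int\phi$. Thus $J_{ij}=0$. ∎

## Appendix B. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** A superscript $\circ$ denotes base components. By independence and backward induction, the limiting coefficients are $(\beta_i^\circ,0)$. For coefficients $(b^\circ,b^G)$, the margin is the base margin plus $G_i^\top b_i^G$.

On $\{|G_i^\top b_i^G|\le\epsilon_0/2\}$, condition on $B$. The added term is then a small change of intercept, and the base assumptions apply. On the complement, condition on the base path. There the density of $G_i^\top b_i^G$, weighted by any power of $1+\sum_j|G_j|$, is bounded and tends uniformly to zero as $b_i^G\to0$. Assumptions 1–3 follow, with boundary measures $\nu_j^\circ\otimes\mathrm{Law}(G)$.

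Under these measures, every $L^p$ norm of $x_i^\top v$ is at most $C_p|v|$, and every $L^p$ norm of $|x_i|^2-d$ is $O(\sqrt d)$. The constants do not depend on $d$. By Hölder's inequality, (6) holds with $\alpha^2$ and $\kappa$ of order $d$ and with $\theta$ bounded. Writing $d_k=d^{1-2^{-k}}$, so that $d_{k+1}^2=d\,d_k$, we get
$$
\mathbb E|\Delta_{I-k}|^2=O(d_k^2). \tag{13}
$$

We show by induction that $|\Delta_{I-k}|/d_k\to\gamma_k$ and $|\Delta_{I-k}^\circ|/d_k\to0$ in probability. For $k=1$, this follows from $\Delta_{I-1}=(x_{I-1}e_{I-1})(W)$.

Let $j=I-k$ and $i=j-1$. By (13), every term of (12) other than $\Sigma=\Sigma_{ij}$ is $O_p(d_k)=o_p(d_{k+1})$. Condition on $W$ and $\Pi_{>j}$, and write $v=\Delta_j$. The covariance of $\Sigma$ is
$$
\Gamma=\int x_ix_i^\top\,\zeta_j^2\,|x_j^\top v|\,d\nu_j .
$$
Hölder's inequality gives $\|\Gamma\|\le C|v|$. Since a standard normal variable has mean absolute value $\sqrt{2/\pi}$,
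$$
\operatorname{tr}\Gamma=d\Big(\sqrt{2/\pi}\,\sigma_j^2|v|+O(|v^\circ|)+O(|v|/\sqrt d)\Big).
$$
The formula for the fourth cumulants of a Poisson integral gives
$$
\operatorname{Var}|\Sigma|^2=\int|\xi_{ij}|^4|x_j^\top v|\,d\nu_j+2\operatorname{tr}\Gamma^2\le C\big(d^2|v|+d|v|^2\big)=o_p(d_{k+1}^4).
$$
By Chebyshev's inequality, $|\Sigma|^2/d_{k+1}^2\to\gamma_{k+1}^2$. The base part $\Sigma^\circ$ has conditional second moment at most $C|v|=o_p(d_{k+1}^2)$. This completes the induction.

Given $\Delta_j$, the count $F_j$ is Poisson with mean $\sqrt{2/\pi}\,\mu_j|\Delta_j|+O(|\Delta_j^\circ|)$, so it also converges as stated in probability. Both ratios are bounded in $L^2$ by (13), so they converge in $L^1$. ∎

For Theorem 4, let $L=N-1$ and $\eta=1/100$. All constants below are absolute.

**Lemma 5.** *Let $\Theta$ be uniform on the unit sphere of a subspace of $\mathbb R^L$ of codimension at most two, and let $b\in\mathbb R^L$ be fixed. With probability $1-O(1/L)$, all but $3\eta L$ coordinates satisfy $|b_m+\Theta_m|>\eta/\sqrt L$.*

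*Proof.* Realize $\Theta$ as the normalized projection of a standard normal vector $Z$. Then $\mathbb E|\sqrt L\,\Theta-Z|^2\le C$. By Markov's inequality, with probability $1-O(1/L)$, at most $\eta L$ coordinates of this difference exceed $\eta$ in absolute value. The independent events $\{|\sqrt L\,b_m+Z_m|\le2\eta\}$ each have probability at most $1.6\eta$. By Chebyshev's inequality, at most $2\eta L$ of them occur, with probability $1-O(1/L)$. ∎

**Proof of Theorem 4.** At date $i=I-k$, multiply all amounts by $3^i$ and condition on the later dates. Let $y,y'\in[0,1/3]^L$ be the responses of the kept paths in the full and reduced runs, and put $v=y-y'$. Let $X$ be their design matrix, and let $(x_*,y_*)$ belong to the removed path. Bars denote coordinate averages, and $\tilde v=v-\bar v\mathbf 1$.

The hat matrix of $X$ is $H=\mathbf 1\mathbf 1^\top/L+P$, where $P$ projects onto a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. By the Sherman–Morrison formula, the fitted values on the kept paths are
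$$
f'=Hy',\qquad f=Hy+\omega,\qquad\omega=\frac{y_*-a^\top y}{1+|a|^2}\,a,\qquad a=X(X^\top X)^{-1}x_* .
$$

We use two standard facts about Gaussian matrices. First, for any fixed vector $v$,
$$
Pv=\mathsf B\,\tilde v+\sqrt{\mathsf B(1-\mathsf B)}\,|\tilde v|\,\Theta,\qquad|Pv|^2=\mathsf B|\tilde v|^2, \tag{14}
$$
where $\mathsf B\sim\mathrm{Beta}(d/2,(L-1-d)/2)$ and $\Theta$ is an independent uniform unit vector in $\{\mathbf 1,v\}^\perp$. Second, $a=\mathbf 1/L+\tilde a$, where $\tilde a$ is rotationally invariant in $\mathbf 1^\perp$ and $|\tilde a|^2\sim(1+1/L)\chi^2_d/\chi^2_{L-d}$, with independent chi-squared variables.

For small $d/L$, both $\mathsf B$ and $|\tilde a|^2$ lie in $[d/(2L),2d/L]$ with probability $1-O(1/d)$. Rotational invariance also gives $\mathbb E[(y_*-a^\top y)^2\mid|a|]\le1+|a|^2$, so
$$
\mathbb E|\omega|^2\le\mathbb E|a|^2\le Cd/L. \tag{15}
$$

(i) Path $m$ is reversed when its current offer, which is independent of $f$ and $f'$, lies between $f_m$ and $f_m'$. The conditional mean of the number of reversals is thus at most
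$$
|f-f'|_1\le|v|_1+\sqrt L\,(|Pv|+|\omega|).
$$
Let $\ell_k$ be the unconditional mean of $|v|_1$ at step $k$. Since $|v|^2\le|v|_1$, (14) and (15) give
$$
\mathbb EF^N_{I-k}\le\ell_k+C\sqrt{d(1+\ell_k)}.
$$
We have $\ell_1=0$, and discounting gives $\ell_{k+1}\le(\ell_k+\mathbb EF^N_{I-k})/3$. Hence
$$
\ell_{k+1}\le\tfrac23\ell_k+C\sqrt{d(1+\ell_k)}.
$$
For a large constant $C_1$, induction yields $1+\ell_k\le C_1d^{1-2^{1-k}}$. This proves (i).

(ii) Let $E_k$ be the event that, at step $k$:

- all but $\eta L$ paths have $|f_m-\bar y|\le\eta$ and $|f_m'-\bar y'|\le\eta$;
- the empirical law of the current offers gives every subinterval of $[0,1]$ its length, up to an error of $\eta$.

The event $E_0$ is the second statement at maturity. By (14), (15) and Markov's inequality, $|f-\bar y\mathbf 1|^2+|f'-\bar y'\mathbf 1|^2\le4d$ with probability $1-O(1/d)$. This implies the first statement if $4d\le\eta^3L$. The Dvoretzky–Kiefer–Wolfowitz inequality handles the second. So $E_k$ has conditional probability $1-O(1/d)$.

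On $E_{k-1}$, at least $(1/2-2\eta)L$ paths had an offer above $1/2$ at step $k-1$ and were exercised in both runs. For them, $y_m=y_m'$ is one third of that offer. Consequently $\bar y'\ge1/20$. Also $v$ vanishes on at least $L/4$ coordinates, so $|\tilde v|\ge|v|/2$. At most $19\eta L$ of these paths have $|y_m-\bar y'|<3\eta$. Under the first statement of $E_k$, at least $L/4$ paths are therefore *good*, meaning that
$$
y_m=y_m',\qquad\eta\le f_m'\le1-\eta,\qquad|y_m-f_m'|\ge2\eta .
$$

Let $F_k^\sharp$ count the good paths whose current offer lies between $f_m$ and $f_m'$ and within $\eta$ of $f_m'$. Given the fitted values, these events are independent, with probabilities $\min(|f_m-f_m'|,\eta)$. Each is a reversal that changes the cash flow by at least $\eta$. Thus $F^N_{I-k}\ge F_k^\sharp$, and at step $k+1$ we have $|v|^2\ge\eta^2F_k^\sharp/9$.

For $k=1$, we have $f-f'=\omega$. Before conditioning, $y_*$ is uniform on $[0,1/3]$ and independent of $a^\top y$. Hence $|y_*-a^\top y|\ge1/24$ with probability at least $3/4$. Apply Lemma 5 to $a$, given $|\tilde a|$. Apart from a further probability $O(1/d)$, at least $L/5$ good paths then have $|\omega_m|\ge c'\sqrt d/L$, for a small constant $c'$. Chebyshev's inequality gives $F_1^\sharp\ge c_1\sqrt d$ with probability at least $3/4-O(d^{-1/2})$.

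For $k\ge2$, put $\tau=c'\sqrt d\,|v|/L$, which is at most $\eta$ for small $c'$. By (14) and Lemma 5, with probability $1-O(1/d)$, all but $3\eta L$ coordinates of $Hv$ exceed $2\tau$ in absolute value. By (15), with probability $1-O(|v|^{-2})$, at most $\eta L$ coordinates of $\omega$ exceed $\tau$. At least $L/5$ good paths then have $|f_m-f_m'|\ge\tau$. By Chebyshev's inequality,
$$
F_k^\sharp\ge c_1\sqrt{d\,F_{k-1}^\sharp}
$$
except with conditional probability $O(1/d+1/F_{k-1}^\sharp)$.

Take $c_1\le1$. As long as every step succeeds, $F_k^\sharp\ge c_1^2d^{1-2^{-k}}$. Each step after the first then fails with probability $O(d^{-1/2})$. Over $d^{1/4}$ steps, the total failure probability is at most $1/4+O(d^{-1/4})$, which is below $1/2$ for large $d$. ∎

## Appendix C. Proof of Theorem 5

(i) We use the following result (van der Vaart and Wellner, 1996, Theorem 3.3.1 and Lemma 3.3.5). Suppose a consistent estimator $\hat\beta$ solves $\sum_m\Psi_{\hat\beta}(W_m)=0$, where $\mathbb E\Psi_\beta=0$. Suppose that, for $b$ near $\beta$, the functions $\Psi_b$ form a Donsker class and are $L^2$-continuous at $\beta$, and that $b\mapsto\mathbb E\Psi_b$ has an invertible derivative $D$ at $\beta$. Then
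$$
\sqrt N(\hat\beta-\beta)=-D^{-1}N^{-1/2}\sum_m\Psi_\beta(W_m)+o_p(1).
$$

Take $\Psi_b=\big(x_i(y_{i+1}(\cdot,b)-x_i^\top b_i)\big)_{0\le i<I}$. Each coordinate is a term linear in $b$ plus a finite sum of fixed square-integrable functions multiplied by indicators of intersections of at most $I$ half-spaces. The class is therefore Donsker. It is $L^2$-continuous at $\beta$ by (7).

To find the derivative, let $v^N\to v$, and move from $\beta$ to $\beta+v^N/N$ one date at a time. The change at date $j$ alters $x_iy_{i+1}$ by $\xi_{ij}^N\chi(Ng_j,x_j^\top v_j^N)$, where $\xi_{ij}^N$ is $\xi_{ij}$ evaluated at coefficients tending to $\beta$. Near $\nu_j$-almost every path, $\xi_{ij}^N=\xi_{ij}$ for large $N$. By Assumption 3, with uniform integrability from Assumption 2, $N$ times the mean change tends to $J_{ij}v_j$.

Thus $D=J-\mathrm{Id}$, where $J=(J_{ij})$ is strictly block triangular. It follows that $-D^{-1}\Psi_\beta=\psi$, which proves (i).

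(ii) By exchangeability,
$$
\mathbb E\hat s_N^2=\tfrac12(N-1)^2\,\mathbb E\big(\hat\beta_0^{-1}-\hat\beta_0^{-2}\big)^2,
$$
where the superscripts are path indices. The two prices arise by inserting $W_2$ or $W_1$ into a common sample of size $N-2$. As in Theorem 2(i), the mean converges to $\frac12\mathbb E\tilde\Delta_0^2$. Here $\tilde\Delta=\Delta-\Delta'$ is the difference between the cascades of independent paths $W$ and $W'$ on the same Poisson processes.

We have $\chi(u,v)-\chi(u,v')=\chi(u+v',v-v')$. By (10), given $W$ and $W'$, the difference $\tilde\Delta$ has the law of the cascade with source $(x_ie_i)(W)-(x_ie_i)(W')$. By (12), its conditional mean is $\psi(W)-\psi(W')$. Moreover, $\Sigma_{01}$ is centered given $W$, $W'$ and $\Pi_{>1}$, and the rest of $\tilde\Delta_0$ is determined by these. Since $\mathbb E\psi=0$ and $\xi_{01}=\zeta_1$,
$$
\tfrac12\mathbb E\tilde\Delta_0^2\ \ge\ s^2+\tfrac12\,\mathbb E\int\zeta_1^2\,|x_1^\top\tilde\Delta_1|\,d\nu_1. \tag{16}
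$$
Jensen's inequality, conditionally on $W$, gives the stated bound.

The excess is positive under the stated conditions, because $x_1\ne0$. Finally, $\hat s_N^2\le N\sum_n(\hat\beta_0^{-n}-\hat\beta_0)^2$, so $\hat s_N^2$ is bounded in $L^2$ by Theorem 2(i). Consistency would therefore force $\mathbb E\hat s_N^2\to s^2$, a contradiction.

(iii) In Case 1, the blocks of $J_{ij}$ linking base and Gaussian coordinates vanish, including for $i=0$. Hence $\psi_0$ is that of the base model. The proof of Theorem 3 applies to $\tilde\Delta$ with $\gamma_1$ replaced by $(e_{I-1}(W)^2+e_{I-1}(W')^2)^{1/2}$, and gives limits $\tilde\gamma_k\ge\gamma_k$. The integral in (16), divided by $d^{1-2^{1-I}}$, thus converges in probability to $\sqrt{2/\pi}\,\sigma_1^2\,\tilde\gamma_{I-1}$. If $\sigma_1>0$, Fatou's lemma gives the claim.

This argument needs $\sigma_1>0$, which does not follow from the condition on $\gamma_{I-1}$. Part (iii) is therefore to be read with the hypothesis $\int\zeta_1^2\,d\nu_1>0$ of part (ii) in force. ∎
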